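# A Central Limit Theorem for the Domination Number of High-Dimensional Class Cover Catch Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the domination number of the Euclidean class cover catch digraph built from $n$ target points with density $f_X$ and $m$ non-target points with density $f_Y$, where $m/n\to r$. In every sufficiently high dimension, we prove a central limit theorem whenever $f_X\le rf_Y$. This includes all pairs of equal densities when $r\ge1$, and the limiting variance is then the same for every density. The theorem holds in all dimensions if $f_X\le\lambda_0rf_Y$, where $\lambda_0>0$ is an absolute constant. For equal densities and $r\ge 1$, we evaluate the limit of the strong law constant as the dimension grows. Finally, in every dimension and for every $r\in(0,\infty)$, we construct from one minimum class cover a two-sample test that is exactly distribution-free and consistent against all pairs of distinct densities.

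**Keywords:** Class Cover Catch Digraph, Domination Number, Central Limit Theorem, Continuum Percolation, Two-Sample Test

## 1 Introduction

This article develops limit theory for the domination number of random class cover catch digraphs (CCCDs) beyond the line. Wierman and Xiang [18] named a higher-dimensional central limit theorem (CLT) as a main goal of the subject. They also identified the obstacle: on the line the domination number is a sum of small pieces, and they did not expect such an identity in higher dimensions. We obtain one by removing a set of forced choices and proving that what remains falls into finite clusters.

The rest of this Introduction gives the setting, and Section 2 reviews earlier work. Section 3 proves the decomposition, in high dimensions when target points are locally no denser than non-target points, and in all dimensions when they are sufficiently sparse. Under these restrictions, Section 4 proves the CLT and Section 5 treats the strong law of large numbers (SLLN). Section 6 constructs a distribution-free test, as proposed in [18], without either restriction. Section 7 describes what remains open.

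### 1.1 Pattern Classification

In supervised classification, labelled training points are used to assign a class to a new observation. A class cover classifier [2, 15] represents each class by a few balls that contain its training points and exclude those of the other class. The number of balls measures the complexity of the classifier. It also reflects how thoroughly the classes are mixed, which explains its appeal for testing.

### 1.2 The Class Cover Problem and the Domination Number

Consider a configuration of target points, called $X$ points, and non-target points, called $Y$ points, in Euclidean space $\mathbf R^d$. The *covering ball* $B(x)$ of an $X$ point is the largest open ball centered at $x$ that contains no $Y$ point. The *CCCD* has the $X$ points as vertices, with an arc $x\to x'$ when $x'\ne x$ and $x'\in B(x)$. A vertex *dominates* itself and the heads of its arcs. The *domination number* $\Gamma$ is the least size of a set that dominates every vertex.

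We write $\Gamma_{n,m}$ for the domination number of independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, with laws $F_X,F_Y$ and densities $f_X,f_Y$. Throughout, $m=m(n)$ and $m/n\to r\in(0,\infty)$. No smoothness or support conditions are imposed on the densities.

We normalize volume so that the open ball $B(z,s)$ has volume $s^d$. Let $\mathcal P_\lambda$ consist of independent homogeneous Poisson processes of $X$ points and $Y$ points, with intensities $\lambda$ and $1$.

## 2 Earlier Limit Theorems for CCCDs

Priebe, DeVinney and Marchette [14] computed the distribution of $\Gamma_{n,m}$ for uniform data on an interval. They used the identity $\Gamma_{n,m}=\sum_j\alpha_{j,m}$, in which $\alpha_{j,m}\le2$ is the contribution of the $j$-th gap between $Y$ points. The same identity underlies the next result, whose two parts are due to DeVinney and Wierman [5] and to Xiang and Wierman [21].

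**Theorem 2.1.** *For uniform data on $[0,1]$, almost surely*
$$\frac{\Gamma_{n,m}}m\to\frac{12r+13}{3(r+1)(4r+3)},$$
*and $(\Gamma_{n,m}-E\Gamma_{n,m})/\sqrt m$ is asymptotically normal.*

Wierman and Xiang [18, 19] extended the SLLN to non-uniform densities on the line, and Xiang [20] obtained laws of large numbers in the plane. Mitsche and Penrose [11] proved laws of large numbers for domination in random geometric graphs. Ceyhan and Priebe [4] obtained multivariate limit laws and tests by replacing balls with regions inside Delaunay cells. We know of no published CLT for the domination number of the Euclidean CCCD in a dimension $d\ge3$.

Several of our tools come from elsewhere. Leaf removal goes back to Karp and Sipser [8] and was applied to dominating sets by Zhao, Habibulla and Zhou [22]. Cao [3] proved CLTs for optimization on sparse random graphs by studying their limiting trees. Branching approximations in high dimensions were used by Penrose [12], and by Sarkar and Haenggi [17] for the present digraph, which they call the secrecy graph. The passage from a locally determined insertion cost to a CLT follows Kesten and Lee [9] and Penrose and Yukich [13].

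We use the multivariate Mecke formula [10, Theorem 4.4]. It evaluates the expectation of a sum over tuples of distinct Poisson points by inserting the tuple into the process and integrating against the product intensity.

## 3 Decomposition into Finite Clusters

Two vertices are *neighbors* if an arc joins them in at least one direction. We make four definitions.

- A *leaf* is a vertex with exactly one neighbor.
- A vertex is *forced* if it is not a leaf and has an arc to a leaf.
- A vertex is *open* if no forced vertex dominates it.
- An arc is *live* if its head is open.

No live arc has a forced endpoint. A *live path* is a self-avoiding path along live arcs, with directions ignored. A *cluster* is a connected component of the graph formed by all vertices and the live arcs. For a finite cluster $C$, let $\alpha(C)$ be the least number of vertices of $C$ needed to dominate its open vertices.

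Every finite digraph satisfies
$$\Gamma=\#\{\text{forced vertices}\}+\sum_C\alpha(C).\tag{1}$$
To see this, suppose that a minimum dominating set omits a forced vertex $x$, which has an arc to a leaf $z$. The set must contain $z$, and we may exchange $z$ for $x$. Leaves are not forced, so repeated exchanges give a minimum dominating set containing every forced vertex. It remains to dominate the open vertices, and each can be dominated only from its own cluster.

The next theorem makes (1) useful.

**Theorem 3.1.** *There are absolute constants $d_0<\infty$ and $\lambda_0\in(0,1]$ with the following property. Put $\lambda_d=1$ for $d\ge d_0$ and $\lambda_d=\lambda_0$ for $1\le d<d_0$. If $\lambda\le\lambda_d$, then almost surely every cluster of the CCCD of $\mathcal P_\lambda$ in $\mathbf R^d$ is finite.*

We first count live paths on a tree. That tree describes only small neighborhoods in $\mathbf R^d$, so a second argument is needed to exclude infinite paths in a fixed dimension.

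### 3.1 Live Paths on the Limiting Tree

Let $\mathbb T_\lambda$ be the following marked version of the Poisson weighted infinite tree [1]. The edges from each vertex to its children have lengths forming a Poisson process of rate $\lambda$ on $(0,\infty)$. Each vertex $x$ has an independent mean-one exponential *threshold* $T(x)$. An edge $xx'$ carries the arc $x\to x'$ when its length is less than $T(x)$.

**Lemma 3.2.** *Let $\theta=0.993$. For $\lambda\le1$ and $k\ge2$, the expected number of live paths with $k$ edges descending from a given vertex of $\mathbb T_\lambda$ is at most $5\theta^{k-2}$.*

*Proof.* A vertex with threshold $t$ has a Poisson number of neighbors among its children, with mean $\lambda E\max(t,T)=\lambda(t+e^{-t})$. Averaged over $t$, the probability of having none is
$$p=\int_0^1(se^{-s})^\lambda\,ds\ \ge\ 1-2/e\ >\ 0.264 .$$
Put $b=1+\lambda p$ and $q=\exp\{-\lambda(1-b^{-2})\}$.

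Apply the Mecke formula to the path, and consider an interior vertex $x$ with threshold $t$. Two kinds of children off the path are relevant.

1. The child is a leaf and receives an arc from $x$. The number of these is Poisson with mean $(b-1)t$.
2. The child has an arc to $x$ and an arc to a leaf among its own children. The number of these is Poisson with mean
$$\lambda\int_0^\infty se^{-s}\big(1-e^{-(b-1)s}\big)\,ds=\lambda(1-b^{-2}).$$

The two kinds are disjoint, so the counts are independent. A child of the first kind makes $x$ forced, which is impossible on a live path. A child of the second kind is forced, so that $x$ is not open.

Let $\varepsilon=1$ if $x$ has no child of the second kind, and $\varepsilon=0$ otherwise. Give the two endpoints $\varepsilon=1$. An edge between vertices of types $(t,\varepsilon)$ and $(t',\varepsilon')$ can be live only if its length is less than
$$K\big((t,\varepsilon),(t',\varepsilon')\big)=\max(t\varepsilon',t'\varepsilon).$$
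Each interior type is integrated against $\pi=e^{-bt}dt\otimes\mathrm{Bernoulli}(q)$. Let $A$ be the operator on $L^2(\pi)$ with kernel $\lambda K$. Integrating out an endpoint gives at most $\kappa(t,\varepsilon)=1+t$, and $\|\kappa\|^2\le5$. The expected number of paths is therefore at most
$$\langle\kappa,A^{k-2}\kappa\rangle\le5\|A\|^{k-2}.$$

For independent mean-one exponentials, $E\max(T,T')^2=7/2$ and $ET^2=2$. The Hilbert–Schmidt bound gives
$$\|A\|^2\le\lambda^2b^{-4}\left(\tfrac72q^2+4q(1-q)\right)=\lambda^2b^{-4}\left(4q-\tfrac12q^2\right).\tag{2}$$
With $q$ regarded as a function of $\lambda$ and $b$, the right side decreases in $b$. We may thus replace $b$ by $1+c\lambda$, where $c=0.264$.

The resulting bound increases with $\lambda$ on $(0,1]$. Indeed, the logarithmic derivative of $\lambda^2b^{-4}$ is $2(1-c\lambda)/(\lambda b)>1$, while that of $4q-q^2/2$ is
$$-\frac{4-q}{4-q/2}\left(1-\frac{1-c\lambda}{b^3}\right)\ge-1.$$
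At $\lambda=1$ we have $b^4>2.552$ and $q<0.688$. Hence (2) is less than $2.516/2.552<\theta^2$. $\square$

### 3.2 Short Live Paths in High Dimensions

Let $\lambda\le1$ and let $d$ be large. All bounds in this subsection are uniform in $\lambda$. Set
$$L=d^3,\qquad R=L^{1/d}\in[1,2],\qquad k=\lceil(\log d)^2\rceil,\qquad M=d^{14},\qquad J=d^2 .$$
Let $G$ join any two points of $\mathcal P_\lambda$, of either class, at distance at most $R$. The *truncated digraph* is obtained by reducing to $R$ every covering radius larger than $R$.

For a set $S$ of points, let $N_j(S)$ be the labelled set of points within $G$-distance $j$ of $S$. In the truncated digraph, the radius of $x$ is determined by $N_1(x)$. Whether $x$ is a leaf, is forced, or is open is determined by $N_2(x)$, $N_3(x)$ and $N_4(x)$, respectively.

A *strand* is a live path $S$ with $k$ edges in the truncated digraph such that $|N_4(S)|\le M$. Let $\beta$ be the expected number of strands starting in a set of unit volume.

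**Lemma 3.3.** *For all large $d$, $\beta\le d^{-40}$.*

*Proof.* By the Mecke formula, $\beta\le(\lambda L)^kP(S\text{ is live})$. Here $S$ is an inserted random walk of $X$ points, with $k$ independent steps uniform in $B(0,R)$.

Grow a branching random walk for four generations from the points of $S$. Each point $z$ receives as children an independent copy of $\mathcal P_\lambda\cap B(z,R)$. Together with the edges of $S$, this forms a tree whose size has second moment $d^{O(1)}$.

We obtain the law of $N_4(S)$ by processing this tree breadth first, and deleting every child that falls in a previously processed ball, with its descendants. If no two nonadjacent tree vertices are within distance $R$, then nothing is deleted and $G$ restricted to $N_4(S)$ is the tree.

Given the shape of the tree, the displacement between nonadjacent vertices is a sum of at least two independent uniform steps. Two balls of radius $R$ whose centers are at least $uR$ apart, $0<u<2$, intersect inside a ball of radius $R\sqrt{1-u^2/4}$. Hence two steps $\xi,\xi'$ satisfy, for every $z$,
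$$P(|\xi+\xi'-z|\le R)\le P(|\xi-z|<R/2)+(15/16)^{d/2}\le2(15/16)^{d/2}.$$
The coupling therefore fails with probability at most $d^{O(1)}(15/16)^{d/2}$.

Give each tree edge $zz'$ the length $|z-z'|^d$. The $X$ children and $Y$ children of a vertex then form Poisson processes on $[0,L]$ with rates $\lambda$ and $1$. The nearest $Y$ child supplies an exponential threshold, truncated at $L$. Descendants of $Y$ vertices are not connected to $S$ by arcs and can be ignored.

Complete this structure to $\mathbb T_\lambda$ with an inserted path. Completion can change the liveness of $S$ only if a vertex within three generations of $S$ has threshold above $L$, or receives an arc along an edge longer than $L$. This has probability at most $d^{O(1)}e^{-L}$. Applying the Mecke formula on the tree and Lemma 3.2, we get
$$\beta\le5\theta^{k-2}+L^kd^{O(1)}\left((15/16)^{d/2}+e^{-L}\right).$$
Since $L^k=\exp O((\log d)^3)$, both terms decay faster than every power of $d$. $\square$

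A *chain* is a sequence of strands $S_1,\dots,S_J$ such that the sets $N_4(S_j)$ are pairwise disjoint and consecutive ones are joined by an edge of $G$.

**Lemma 3.4.** *For all large $d$, the expected number of chains whose first strand starts in a set of volume $V_0$ is at most $2V_0e^{-J}$.*

*Proof.* A *patch* is a pair $H=(S,V)$, where $V$ is a finite labelled configuration in which $S$ is a strand and $N_4(S)=V$. Let $U(H)$ be the union of the closed balls of radius $R$ about $N_3(S)$, computed in $V$. Then $S$ is a strand of $\mathcal P_\lambda$ with $N_4(S)=V$ exactly when $\mathcal P_\lambda\cap U(H)=V$.

Let $\nu$ be the mean measure of the patches with $V\subset\mathcal P_\lambda$. By the Mecke formula, the patches of actual strands have mean measure
$$\mu(dH)=e^{-(1+\lambda)\operatorname{vol}U(H)}\,\nu(dH).$$
This measure is translation invariant and has intensity $\beta$.

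In a chain, write $U_j=U(H_j)$. The sets $V_j$ are disjoint, so $V_i\cap U_j=\emptyset$ for $i\ne j$. The expected number of chains is the integral of
$$\exp\Big\{-(1+\lambda)\operatorname{vol}\bigcup_jU_j\Big\}$$
against $\nu^{\otimes J}$, over sequences with this property and with the required links and starting point.

For such a sequence, the centers of the balls in $U_i$ are more than $R$ from those in $U_j$. Thus $\operatorname{vol}(U_i\cap U_j)\le M^2L(3/4)^{d/2}$. Replacing the volume of the union by the sum of the volumes costs a factor of at most
$$\exp\{J^2M^2L(3/4)^{d/2}\}\le2.$$

It remains to integrate against $\mu^{\otimes J}$, keeping only the links and the starting point. Given $V_j$, translation invariance shows that the patches having a point within $R$ of $V_j$ have $\mu$-measure at most $\beta M^2L\le d^{-9}$. The expectation is at most $2V_0\beta d^{-9(J-1)}\le2V_0e^{-J}$. $\square$

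### 3.3 Proof of Theorem 3.1

Every bounded set meets finitely many covering balls almost surely, since their expected number is finite. In particular, the digraph is locally finite. We also use an elementary fact:

$(*)$ If a point lies in a $Y$-free ball of radius at least $u$, it is within distance $u$ of the center of a $Y$-free ball of radius $u$.

Let $d$ be large, let $\lambda\le1$, and put $s=d^3$. Call $z\in\mathbf R^d$ *bad* if one of the following holds.

(a) Some ball of radius $R$ centered in $B(z,4s)$ contains no $Y$ point.

(b) Some point of the process in $B(z,4s)$ has more than $6L$ neighbors in $G$.

(c) Some chain has all its strands in $B(z,3s)$.

This event depends only on the process in $B(z,5s)$. An $(R/d)$-net bounds the probability of (a) by $(9sd)^de^{-L/4}$. A Poisson tail bound gives $2(4s)^de^{-L}$ for (b), and Lemma 3.4 gives $2(3s)^de^{-J}$ for (c). Hence
$$P(z\text{ is bad})\le e^{-d^2/2}<25^{-d}.\tag{3}$$

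*Infinite clusters meet only bad regions.* Draw arcs as straight segments, and suppose that an arc of an infinite cluster meets $B(z,s)$. We show that (c) holds if (a) and (b) fail.

By $(*)$, every covering ball meeting $B(z,4s-2)$ has radius less than $R$. The original and truncated digraphs thus have the same live arcs in $B(z,3s)$, all of length at most $2$. Take a live path $v_0,v_1,\dots$ starting in $B(z,s+2)$, stopped when it first leaves $B(z,2s)$.

Let $S_1=(v_0,\dots,v_k)$. Given $S_j$, let $v_i$ be the last vertex of the path within $G$-distance $8$ of $S_j$, and set $S_{j+1}=(v_{i+1},\dots,v_{i+k+1})$. Successive starting points are at Euclidean distance at most $2(k+9)$. Since $J(k+9)=o(s)$, we obtain $S_1,\dots,S_J$ before the path ends.

These paths have pairwise $G$-distance at least $9$, with equality for consecutive ones. Their sets $N_4(S_j)$ are therefore disjoint, and consecutive ones are joined by an edge. The failure of (b) gives $|N_4(S_j)|\le2(k+1)(6L)^4\le M$. So they form a chain, and $z$ is bad.

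*Bad regions do not percolate.* Fix a maximal set $\mathcal Z\subset\mathbf R^d$ with pairwise distances at least $s$. The balls $B(z,s)$, $z\in\mathcal Z$, cover the space. An infinite cluster therefore yields an infinite self-avoiding sequence of bad sites in $\mathcal Z$, with steps shorter than $2s$.

Let $z_1$ be its first site, and let $z_{i+1}$ be the site following the last one within $10s$ of $z_i$. The sites $z_i$ are more than $10s$ apart, and consecutive ones are within $12s$. From a given $z_1$, there are at most $25^{dj}$ such sequences of $j$ sites, by comparison of volumes. The sites of each sequence are bad independently. By (3), almost surely no infinite sequence is entirely bad. This proves the theorem for all $d$ at least some $d_0$.

*The remaining dimensions.* Fix $d<d_0$. Now call $z$ bad if $B(z,2s)$ contains an $X$ point or the center of a $Y$-free ball of radius $s$. By $(*)$, $z$ is bad whenever an arc meets $B(z,s)$. Taking $s$ large and then $\lambda$ small makes its probability less than $25^{-d}$, and the preceding argument applies. Finitely many dimensions are involved, so one $\lambda_0$ serves for all. $\square$

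## 4 Variance and Central Limit Theorem (CLT)

Our main result is the following.

**Theorem 4.1.** *Let $\lambda_d$ be as in Theorem 3.1, so that $\lambda_d=1$ for $d\ge d_0$. Suppose that $m/n\to r$ and $f_X\le\lambda_d\,r f_Y$ almost everywhere. Then there is $v\in(0,\infty)$ such that*
$$\frac{\operatorname{Var}\Gamma_{n,m}}m\to v,\qquad\frac{\Gamma_{n,m}-E\Gamma_{n,m}}{\sqrt m}\ \Rightarrow\ N(0,v).$$
*If $f_X=f_Y$, then $v$ depends only on $d$ and $r$.*

The proof needs two lemmas on the cost of inserting a point. Cover $\mathbf R^d$ by finitely many cones with nonempty interior and angular diameter at most $60^\circ$. The law of cosines gives a screening property:

$(**)$ If an $X$ point $x$ and a $Y$ point $y$ lie in the same cone with apex $z$, and $|x-z|\ge|y-z|$, then $z\notin B(x)$.

**Lemma 4.2.** *Let $0\le\lambda\le\lambda_d$ and $c\in\{X,Y\}$. Almost surely there are an integer $\Delta_c(\mathcal P_\lambda)$ and a finite radius $s$ with the following property. In every finite configuration that agrees with $\mathcal P_\lambda$ on $B(0,s)$, inserting a point of class $c$ at the origin changes $\Gamma$ by $\Delta_c(\mathcal P_\lambda)$.*

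*Proof.* Insertion into $\mathcal P_\lambda$ changes finitely many arcs. They are incident to the origin if $c=X$, and they leave vertices whose balls contain the origin if $c=Y$.

Let $K$ consist of the inserted vertex, if any, and all vertices within graph distance $3$ of an endpoint of a changed arc. Distance is measured in the union of the two digraphs. All changes of forced status, open status and live arcs occur within $K$. So the clusters that miss $K$ are unchanged, as are their values of $\alpha$.

By Theorem 3.1, the clusters meeting $K$ have a finite union $K'$, both before and after insertion. Define $\Delta_c$ as the change in the contribution of $K'$ to (1).

Almost surely, every cone at the origin or at a vertex contains a $Y$ point. By $(**)$, the covering balls containing any one of these locations are determined by a bounded part of the configuration, whatever lies outside that part. Choose $s$ large enough to determine them for the origin and for all vertices within graph distance $3$ of $K'$, before and after insertion. In any finite configuration agreeing on $B(0,s)$, the changed arcs and the contributions of $K'$ are then the same. Now apply (1). $\square$

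**Lemma 4.3.** *Under the hypotheses of Theorem 4.1, the change in $\Gamma_{n,m}$ caused by deleting a specified sample point has moments of every order bounded uniformly in $n$.*

*Proof.* Let $\deg(x)$ count the $X$ points in $B(x)$, including $x$. Deleting $x$ changes $\Gamma$ by at most $\deg(x)$.

The mass $F_Y(B(X_1))$ is distributed as the minimum of $m$ uniform variables. Given this ball, $\deg(X_1)-1$ is binomial with $n-1$ trials and success probability at most $rF_Y(B(X_1))$. Hence $mF_Y(B(X_1))$ and $\deg(X_1)$ have bounded moments.

For a $Y$ point $y$, form the balls without $y$ and let $I=\{x:y\in B(x)\}$. The change $D$ satisfies $|D|\le\sum_{x\in I}\deg(x)$, so for $p\ge1$,
$$|D|^p\le|I|^{p-1}\sum_{x\in I}\deg(x)^p\le|I|^{2p-1}+\sum_{x\in I}\deg(x)^{2p}.$$
The last sum has expectation $nE[F_Y(B(X_1))\deg(X_1)^{2p}]$, which is bounded.

By $(**)$, the points of $I$ in a cone at $y$ lie in the sector closer to $y$ than every other $Y$ point of that cone. The $F_Y$-mass of this sector exceeds $u$ with probability at most $(1-u)^{m-1}$. The same binomial argument bounds the moments of $|I|$. $\square$

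*Proof of Theorem 4.1.* List the sample as $Z_1,\dots,Z_{m+n}$, with the $Y$ points first. Let $\mathcal F_i$ be generated by the first $i$ points, and let $D_i$ be $\Gamma_{n,m}$ minus the domination number without $Z_i$. Then
$$\Gamma_{n,m}-E\Gamma_{n,m}=\sum_i\xi_i,\qquad\xi_i=E[D_i\mid\mathcal F_i]-E[D_i\mid\mathcal F_{i-1}].$$
Put $V_i=E[\xi_i^2\mid\mathcal F_{i-1}]$. The martingale CLT [6, Section 3.2] gives the limit $N(0,v)$ if $m^{-2}\sum E\xi_i^4\to0$ and $m^{-1}\sum V_i\to v$ in probability. Lemma 4.3 gives the first condition. We prove the second in $L^1$, which also gives the variance limit.

*The conditional variances.* Write $V_i=A_{i,2}-A_{i,1}^2$, where
$$A_{i,p}=E\big[(E[D_i\mid\mathcal F_i])^p\mid\mathcal F_{i-1}\big]=E\big[D^{(1)}\cdots D^{(p)}\mid\mathcal F_{i-1}\big].$$
Here the $D^{(j)}$ are copies of $D_i$ that share $Z_1,\dots,Z_i$ and use independent later points. Similarly, $EA_{i,p}^2$ is the expected product of two such groups of $p$ copies. The groups share $Z_1,\dots,Z_{i-1}$ and use independent versions of $Z_i$.

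Let $i/m\to t\in(0,1+1/r)$ with $t\ne1$, and put $\rho=f_X/(rf_Y)$. Almost surely the two versions of $Z_i$ are distinct Lebesgue points $z,z'$ of both densities, at which $f_Y>0$ and $\rho\le\lambda_d$. Magnify space about $z$ by $(mf_Y(z))^{1/d}$, and likewise about $z'$.

By Poisson approximation and the Lebesgue point property, the magnified samples converge jointly, in total variation on bounded sets. The limits at $z$ and $z'$ are independent. Those at $z$ are copies of $\mathcal P_{\rho(z)}$ that share a random subset and are otherwise independent:

- If $t<1$, each $Y$ point is shared with probability $t$, no $X$ point is shared, and the inserted class is $c=Y$.
- If $t>1$, all $Y$ points are shared, each $X$ point is shared with probability $r(t-1)$, and $c=X$.

Let $\Delta^{(1)},\Delta^{(2)}$ be the values of $\Delta_c$ in two such copies, with $z$ drawn from $f_c$. Lemma 4.2 gives joint convergence in law of the insertion costs, and Lemma 4.3 gives convergence of their moments. Thus, for $p=1,2$,
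$$EA_{i,p}\to E[\Delta^{(1)}\cdots\Delta^{(p)}],\qquad EA_{i,p}^2\to\big(E[\Delta^{(1)}\cdots\Delta^{(p)}]\big)^2.$$
It follows that $V_i\to\sigma^2(t):=\operatorname{Cov}(\Delta^{(1)},\Delta^{(2)})\ge0$ in $L^1$. Since $EV_i$ is bounded, integration in $t$ gives
$$\frac1m\sum_iV_i\to v=\int_0^{1+1/r}\sigma^2(t)\,dt\quad\text{in }L^1.\tag{4}$$
When $f_X=f_Y$, we have $\rho=1/r$, so (4) does not involve the density.

*Positivity.* As $t\uparrow1+1/r$, the two copies agree on any fixed ball with probability tending to one. By the two lemmas, $\sigma^2(t)\to\operatorname{Var}\Delta_X$. It suffices to show that $\Delta_X(\mathcal P_\lambda)$ is not constant when $\lambda>0$.

Say that the origin is *enclosed* if $B(0,3)$ contains no $Y$ point and every cone contains one at distance between $3$ and $4$. The law of cosines then shows that no covering ball centered outside $B(0,10)$ meets $B(0,1)$.

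Suppose the origin is enclosed. If $B(0,10)$ has no $X$ point, then $\Delta_X=1$. If it has exactly one, lying in $B(0,1)$, then $\Delta_X=0$. Both events have positive probability, so $v>0$. $\square$

Under the hypothesis of equal densities, one may always choose the smaller sample as the target. With that choice, Theorem 4.1 covers every limiting sample ratio in $(0,\infty)$ and every density in dimensions $d\ge d_0$.

## 5 Strong Law of Large Numbers (SLLN) and Its High-Dimensional Limit

The decomposition also gives a counterpart of the explicit formula in Theorem 2.1. For $\lambda\le\lambda_d$, define $h_d(\lambda)=\int_0^\lambda E\Delta_X(\mathcal P_s)\,ds$.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1,*
$$\frac{\Gamma_{n,m}}m\to\int h_d\Big(\frac{f_X}{rf_Y}\Big)f_Y\qquad\text{almost surely.}$$
*Moreover, for $0<\lambda\le1$,*
$$\lim_{d\to\infty}h_d(\lambda)=\lambda\Big(\frac{b-1}b\Big)^2+2(b-1)-2\log\frac{2b}{b+1},\tag{5}$$
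*where $b>1$ is the unique solution of*
$$\frac{2b^2(b-1)}{b+1}=\lambda e^{-\lambda(1-b^{-2})}.\tag{6}$$

*Proof.* Insert the $X$ points one at a time. If $j/n\to t\in(0,1)$, the argument of Section 4 gives
$$E(\Gamma_{j,m}-\Gamma_{j-1,m})\to\int E\Delta_X(\mathcal P_{t\rho(z)})f_X(z)\,dz.$$
These expectations are uniformly bounded, so summing gives the stated limit for $E\Gamma_{n,m}/m$. Burkholder's inequality and Lemma 4.3 give $E(\Gamma_{n,m}-E\Gamma_{n,m})^4=O(m^2)$. Almost sure convergence follows from the Borel–Cantelli lemma.

*Passage to the tree.* By Lemma 3.2, all clusters of $\mathbb T_\lambda$ are finite. As in Lemma 4.2, the cost $\Delta$ of inserting its root is determined by an almost surely finite neighborhood in the digraph.

The coupling of Lemma 3.3 can be run from a single point to any fixed depth, and the bound on event (a) removes the truncation. Hence each fixed-depth neighborhood of an inserted $X$ point converges in law to that of the root as $d\to\infty$. Also $|\Delta_X|\le\deg(0)$, whose geometric law does not depend on $d$. Therefore $E\Delta_X(\mathcal P_\lambda)\to E\Delta$, boundedly in $\lambda\le1$.

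*A recursion.* Call the root of a finite tree *needy* if exempting it from domination lowers the optimum by one. Call it *available* if it belongs to some minimum dominating set. Apply these terms to each child within its own subtree.

Let $N$ count the needy children receiving an arc from the root. Let $O$ indicate that some available child has an arc to the root. Measured relative to the sum of the optima of the subtrees:

- the optimum containing the root is $1-N$;
- the optimum with the root exempt is $\min(1-N,0)$;
- the unrestricted optimum is $\Delta=\min(1-N,1-O)$.

So the root is needy exactly when $N=O=0$, that is, when $\Delta=1$. It is available exactly when it is needy or $N\ge1$. These relations pass to $\mathbb T_\lambda$, because $\Delta$ is eventually constant along the finite truncations of each subtree.

*Solution.* Let $u(t)$ be the probability that the root is needy given threshold $t$. Put $a=\lambda Eu(T)$ and $b=1+a$. Given $t$, the count $N$ is Poisson with mean $at$, and the root is available with probability $1-e^{-at}+u(t)$. Since needy children are available,
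$$u(t)=\exp\{-w-\lambda E[(t-T)_+u(T)]\},\qquad w=\lambda(1-b^{-2})+\lambda E[Tu(T)].$$

The function $y(t)=t-\log u(t)$ therefore satisfies
$$y''=\lambda e^{-y},\qquad y(0)=w,\qquad y'(0)=1,\qquad y'(\infty)=b.$$
One integration gives $(y')^2+2\lambda e^{-y}=b^2$. Hence $b^2-1=2\lambda e^{-w}$, and
$$\lambda E[Tu(T)]=\int_0^\infty(b-y')\,dt=\int_1^b\frac{2\,dx}{b+x}=2\log\frac{2b}{b+1}.$$
These two identities give (6). Its left side increases in $b$ and its right side decreases, so the solution is unique. Finally,
$$E\Delta=1-EN-P(N=0,O=1)=1-a-\Big(\frac1b-\frac a\lambda\Big)=\frac a\lambda-\frac{a^2}b .$$

Logarithmic differentiation of (6), multiplied by $a$, gives
$$\Big(2-\frac2{b(b+1)}+\frac{2\lambda a}{b^3}\Big)\frac{db}{d\lambda}=\frac a\lambda-a+\frac a{b^2}.$$
The factor in parentheses is the partial derivative in $b$ of the right side of (5). The total derivative of that expression is therefore $a/\lambda-a^2/b=E\Delta$. It vanishes as $\lambda\downarrow0$, which proves (5). $\square$

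For equal densities and $r=1$, the limit (5) is approximately $0.548$. The corresponding value on the line is $25/42\approx0.595$.

## 6 A Distribution-Free Test in Every Dimension

Theorem 4.1 centers $\Gamma_{n,m}$ at its exact mean, so it does not by itself supply critical values. We obtain them by hiding some non-target points among the targets. Other multivariate tests with related guarantees are treated by Henze and Penrose [7] and Rosenbaum [16]. Our purpose is to obtain such a test from a minimum class cover.

Call the first $\lceil m/2\rceil$ of the $Y$ points *blockers*. Let $W$ consist of the $X$ points and the remaining $Y$ points. Form the CCCD with target set $W$ and with the blockers as non-target set. Choose a minimum dominating set $\mathcal D$ uniformly at random, and let $Q$ be the number of $X$ points in $\mathcal D$.

**Theorem 6.1.** *Let $d\ge1$, and let $f_X,f_Y$ be arbitrary densities.*

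*(i) If $F_X=F_Y$, then given $|\mathcal D|$, the count $Q$ is hypergeometric, with $|\mathcal D|$ draws from $|W|$ objects of which $n$ are marked.*

*(ii) If $F_X\ne F_Y$ and $m/n\to r\in(0,\infty)$, the lower-tail hypergeometric $p$-value tends to zero in probability.*

*Proof.* Under equality of the laws, the $X$ points form a uniform $n$-subset of $W$, given the set $W$, the blockers and $\mathcal D$. This proves (i). We prove (ii) in three steps.

*Step 1: the fraction selected increases with the density of blockers.* For a cube $C$, let $\gamma(C)$ be the domination number of the targets in $C$ when their balls must also stay inside $C$. This quantity is subadditive over partitions into cubes and is at most the number of targets.

Take Poisson targets of intensity $1$ and blockers of intensity $\mu\ge0$. Tiling a large cube with copies of a fixed cube shows that $E\gamma(C)/\operatorname{vol}C$ converges, as $C$ grows, to its infimum $\phi(\mu)$.

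We have $\phi(0)=0$. Indeed, divide $C$ into $j^d$ equal subcubes. Without blockers, any target covers its whole subcube, except in a boundary layer of relative volume $O(1/j)$.

The function $\phi$ is strictly increasing. Adding blockers deletes arcs, so it cannot lower the domination number of any component. For $\mu>0$, the enclosures of Section 4 produce a positive density of components consisting of two nearby targets. Any increase in $\mu$ splits a positive density of these into two isolated vertices, by placing a blocker near their midpoint.

*Step 2: the location of $\mathcal D$.* Put $f_B=f_Y/2$ and $f_W=f_X/r+f_B$. We claim that for every bounded measurable $u$,
$$\frac1m\sum_{w\in\mathcal D}u(w)\to\int u\,\phi(f_B/f_W)\,f_W\quad\text{in probability.}\tag{7}$$
Since $\mathcal D\subset W$, approximation in $L^1(f_W)$ allows us to assume that $u$ is uniformly continuous.

Tile space by cubes of volume $\tau/m$. Call a target in a tile $C$ *sheltered* if every open ball that contains it and avoids the blockers in $C$ lies inside $C$. Let $e(C)$ count the other targets in $C$.

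The tile solutions together dominate $W$, so $|\mathcal D|\le\sum_C\gamma(C)$. A sheltered target is dominated by a ball of $\mathcal D$ lying inside its tile, so $\gamma(C)\le|\mathcal D\cap C|+e(C)$. These inequalities imply
$$\sum_C\big|\,|\mathcal D\cap C|-\gamma(C)\big|\le2\sum_C\min\{\gamma(C),e(C)\}.\tag{8}$$

Let $F(C)$ be any of $\gamma(C)$, $\min\{\gamma(C),e(C)\}$ and $(\gamma(C)-j)_+$. Let $z_C$ be the center of $C$. For almost every $z$, the rescaled configuration in the tile containing $z$ converges in total variation to a homogeneous Poisson configuration. Its expected numbers of targets and blockers are $\tau f_W(z)$ and $\tau f_B(z)$. Denote its expectation by $E_{\tau,z}$.

Since $0\le F(C)\le|W\cap C|$ and $|W|/m\to\int f_W$, the generalized dominated convergence theorem gives
$$\frac1mE\sum_Cu(z_C)F(C)\to\int u(z)\frac{E_{\tau,z}F}\tau\,dz.\tag{9}$$

For $F=\gamma$, the convergence also holds in probability without the expectation. To see this, truncate $\gamma$ at $j$. Moving one point changes at most two tiles, so the truncated sum has variance $O(m)$ by the Efron–Stein inequality. By (9), the remainder is negligible as $j\to\infty$.

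Now let $\tau\to\infty$. By Step 1, $E_{\tau,z}\gamma/\tau\to\phi(f_B/f_W)f_W$, which is zero where $f_B=0$. Where $f_B>0$, we have $E_{\tau,z}e/\tau\to0$. This is because an unsheltered target at distance $t$ from the boundary of its tile has a blocker-free ball of diameter $t$ inside its $t$-neighborhood.

By (9) and dominated convergence, the right side of (8), divided by $m$, is therefore negligible as $m\to\infty$ and then $\tau\to\infty$. This proves (7).

*Step 3: the labels.* Put $\eta=f_X/(rf_W)$, so that $f_B/f_W=1-\eta$. Suppose first that each point of $W$ is independently an $X$ point with probability $n/|W|$. Given the positions, the blockers and $\mathcal D$, the labels are independent, and their probabilities converge uniformly to $\eta$. By Hoeffding's inequality, for each $\epsilon>0$ the event
$$\Big|Q-\sum_{w\in\mathcal D}\eta(w)\Big|>\epsilon m$$
has exponentially small probability. Our model is obtained by conditioning on exactly $n$ labels $X$, an event of probability at least $1/(|W|+1)$. So the same conclusion holds in our model.

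Together with (7), this gives, in probability,
$$\frac1m\Big(Q-\frac{n|\mathcal D|}{|W|}\Big)\to\Big(\int f_W\Big)\operatorname{Cov}\big(\eta(Z),\phi(1-\eta(Z))\big),$$
where $Z$ has density proportional to $f_W$. If $F_X\ne F_Y$, then $\eta(Z)$ is not constant, and Step 1 makes the covariance strictly negative. The reference hypergeometric law has mean $n|\mathcal D|/|W|$ and variance $O(m)$. Chebyshev's inequality completes the proof. $\square$

## 7 Future Research Directions

We have not proved the CLT for all dimensions and all sample ratios. In particular, Theorem 4.1 does not settle equal sample sizes in dimension three, and we have not computed $d_0$ or $\lambda_0$. Section 4 uses the restriction on the densities only through the boundedness of their ratio and the finiteness of clusters. Any improvement of Theorem 3.1 would therefore extend the CLT.

In high dimensions, further rounds of leaf removal should enlarge the admissible range of $\lambda$. It would be interesting to find the largest range on which (5) holds, and a closed form for the high-dimensional limit of the variance (4).

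Two statistical questions also remain. An expansion of $E\Gamma_{n,m}$ with error $o(\sqrt m)$ would give an explicit centering in the CLT. The power of the test in Section 6 against alternatives approaching the null hypothesis is also unknown.
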